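# Surveillance Evasion Without an Intensity Floor: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An Evader repeatedly tries to leave a compact domain in $\mathbb R^d$, $d\ge2$, under an unknown surveillance intensity, and observes where each capture occurs. We study the minimax regret over $T$ episodes when the intensity has a bounded $\beta$-Hölder norm but no prescribed positive lower bound, and paths may have any finite length. Sublinear regret is possible if and only if $\beta\ge d-1$. At the threshold the regret is $\Theta(T/\log^dT)$. Thus, for Lipschitz intensities in the plane, no method can guarantee an excess capture rate of smaller order than $1/\log^2T$. Above the threshold we prove a lower bound of order $T^{d/(\beta+1)}$. We match it up to logarithms when $\beta^2\le(d-1)(\beta+d)$, and for every $\beta>d-1$ when a nearly safe route exists. The lower bounds come from fractal mazes built out of smooth, positive intensities. The upper bounds combine confidence sets with a quantitative Morse–Sard estimate for the Eikonal equation.

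## 1 INTRODUCTION

An agent who wants to avoid detection should accept a detour whenever it lowers the total exposure. Where surveillance is weak, the best detour can be very long. If the surveillance must also be learned, these regions are troublesome: they offer many routing decisions and few captures to learn from.

Qi, Bindel, and Vladimirsky (2023) introduced a continuous model of this task. An Evader (E) tries to escape a planar domain in repeated episodes, facing a smooth, positive, unknown intensity $K$. Their algorithms combine confidence bounds with Eikonal solvers and perform well in experiments, including one with a merely Lipschitz $K$. They bound the regret of a graph-restricted version and leave the continuous problem open, hoping that the graph arguments will extend to it.

We show how far any such extension can go if its guarantee depends only on the domain and a Hölder norm of $K$. On a fixed graph, the excess capture rate decays like $T^{-1/2}$, up to logarithms. In the plane, the best worst-case guarantee is as follows.

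| Hölder exponent of $K$ | Minimax excess capture rate |
|---|---|
| $0<\beta<1$ | $\Theta(1)$ |
| $\beta=1$ | $\Theta(1/\log^2T)$ |
| $1<\beta\le2$ | $T^{-(\beta-1)/(\beta+1)}$, up to logarithms |

The hard intensities depend on $T$, but they need not be extremely small. For $\beta=1$, their minimum can be of order $T^{-1/2}$.

Section 2 describes the planning problem and determines the cost of adding a small constant to $K$. Section 3 states the regret bounds and discusses earlier work. We construct the mazes in Section 4, present the learning algorithm in Section 5, and list open questions in Section 6. The proofs are completed in the Supplementary Materials.

## 2 PATH PLANNING WITH A NEARLY VANISHING INTENSITY

Let $d\ge2$, let $\Omega\subset[0,1]^d$ be compact, and let $x_0$ be an interior point at distance $r_*$ from $\partial\Omega$. A *path* $y$ is a unit-speed curve of finite length that starts at $x_0$ and ends when it first reaches $\partial\Omega$. E is captured at rate $K(y(s))$, so it escapes with probability $\exp(-\int_yK)$. We write
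$$u[K]=\inf_y\int_yK,\qquad W_*=1-e^{-u[K]}.$$

Fix $\beta>0$ and put $m=\lceil\beta\rceil-1$. Let $\|K\|_\beta$ be the largest of the sup norms of the partial derivatives of order at most $m$ and the $(\beta-m)$-Hölder constants of those of order $m$. Our class of intensities is
$$\mathcal K^\beta=\{K:\mathbb R^d\to[0,\infty)\ :\ \|K\|_\beta\le1\}.$$
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,\beta,r_*$. For a set $A$, $|A|$ is its Lebesgue measure.

A planner can discourage long paths by replacing $K$ with $K+\eta$. The worst-case price of this is
$$\omega(\eta)=\sup_{K\in\mathcal K^\beta}\big(u[K+\eta]-u[K]\big).$$

**Theorem 1.** *As $\eta\to0$,*
$$\omega(\eta)\asymp\begin{cases}1,&\beta<d-1,\\ \log^{-d}(1/\eta),&\beta=d-1,\\ \eta^{(\beta+1-d)/\beta},&\beta>d-1.\end{cases}$$

## 3 REGRET WITH UNKNOWN $K$

In episode $t$, a policy $\pi$ selects a path $y_t$ using past observations and possibly randomization. It then observes whether and when E is captured. Capture ends the episode. With $\Delta_t$ denoting the capture indicator, define
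$$R_T(\pi,K)=\mathbb E\sum_{t=1}^T(\Delta_t-W_*),\qquad R_T=\inf_\pi\sup_{K\in\mathcal K^\beta}R_T(\pi,K).$$
Thus $R_T(\pi,K)/T$ is the expectation of the excess capture rate $\mathfrak S_T$ of Qi et al. Policies may depend on $T$ and $\beta$. Put $\gamma=(\beta+d)/(2\beta+d)$.

**Theorem 2.** *The following hold for all sufficiently large $T$.*

*(a) If $\beta<d-1$, then $R_T\asymp T$.*

*(b) If $\beta=d-1$, then $R_T\asymp T/\log^dT$.*

*(c) If $\beta>d-1$, then*
$$cT^{d/(\beta+1)}\le R_T\le C\big(T^{d/(\beta+1)}+T^\gamma\big)\log^3T.$$
*The exponents match when $\beta^2\le(d-1)(\beta+d)$.*

*(d) For every $\beta>d-1$, the minimax regret over $\{K\in\mathcal K^\beta:u[K]\le1/T\}$ lies between $cT^{d/(\beta+1)}$ and $CT^{d/(\beta+1)}\log^2T$.*

*All lower bounds remain true if $K$ is also required to be strictly positive and $C^\infty$.*

### 3.1 Prior work: bandits and critical values

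Existing regret bounds for related routing problems concern finite graphs. Besides that of Qi et al., they include cascading bandits (Kveton et al., 2015) and Gaussian process semi-bandits (Sandberg et al., 2023). In finite stochastic shortest path problems, adding a small constant to the costs is standard, and square-root regret survives when costs vanish (Rosenberg et al., 2020).

When actions are *points* of $[0,1]^d$, Hölder bandits have regret $T^\gamma$ up to logarithms (Kleinberg, 2004; Liu et al., 2021). This is sublinear for every $\beta>0$. Theorem 2 shows that continuous paths behave differently from both graphs and points.

The threshold $\beta+1=d$ is that of the Morse–Sard theorem, whose endpoint case is due to Bates (1993). Our maze is a finite, randomized relative of Whitney's (1935) function that is nonconstant on an arc of critical points. Mather (2004) and Fathi et al. (2009) developed the connection between such functions and degenerate Hamilton–Jacobi equations. Camilli and Grüne (2000) studied the regularization of degenerate Eikonal equations.

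Above the threshold, our upper bound on $\omega$ adapts Yomdin's (1983) argument for near-critical values. That argument gives no decay at the threshold, where we use Lemma 4 instead. A recent preprint (arXiv:2612.45652) also finds an extra restriction at borderline smoothness, for the sets of critical values of smooth functions. We need an estimate for near-critical values of value functions, which are only Lipschitz. To our knowledge, neither the learning threshold nor the rates in Theorem 2 were previously known.

## 4 MAZES IN $\Omega$

We hide many binary decisions along a nearly space-filling route. Portions that are far apart along the route are separated by thicker walls, so that no shortcut is cheap.

### 4.1 The route and its gates

Fix a small $h>0$ and define
$$g_k=3^{kd/(\beta+1)}h,\qquad H_n=\sum_{k=0}^n3^{n-k}g_k.$$
Let $n$ be the largest integer with $\sqrt d\,H_n\le r_*/2$, and put $N=3^{nd}-1$. Then $H_n\asymp1$, and summing the geometric series gives
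$$N\asymp\begin{cases}h^{-(\beta+1)},&\beta<d-1,\\ h^{-d}\log^{-d}(1/h),&\beta=d-1,\\ h^{-d},&\beta>d-1.\end{cases}\tag{1}$$
In particular $Nh\ge c$. Also $Nh^{\beta+1}\le g_n^{\beta+1}\le1$.

List the lattice $\{0,\dots,3^n-1\}^d$ in Peano order $z_0,\dots,z_N$ (recalled in Section A.1). This order runs from the origin to the opposite corner through adjacent lattice points. It lists each triadic block of side $3^k$ consecutively.

Stretch each axis by setting $X(0)=0$ and $X(j)-X(j-1)=g_k$, where $3^k$ is the largest power of 3 dividing $j$. Applying $X$ coordinatewise, put $p_i=x_0+X(z_i)$. These points lie within $r_*/2$ of $x_0$. The *edges* are $e_i=[p_{i-1},p_i]$ for $1\le i\le N$, and the ray $e_{N+1}$ from $p_N$ in the positive first coordinate direction.

For $i\le N$, remove the open middle segment of length $h/5$ from $e_i$. Let $c_i^\pm$ be the midpoint of $e_i$ displaced by $\pm h/10$ along another coordinate axis. Reconnect the edge by two broken lines, one through $c_i^+$ and one through $c_i^-$. This diamond is *gate $i$*, and the modified edge is $G_i$. The maze is
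$$G=G_1\cup\dots\cup G_N\cup e_{N+1}\cup\{x:|x-x_0|\ge r_*\}.$$

The label $L(p)$ of $p\in G$ counts the gates already passed. It equals $i-1$ at points of $G_i$ strictly closer to $p_{i-1}$ than to $p_i$, and $i$ on the rest of $G_i$. Elsewhere it equals $N$.

**Lemma 1.** *For $p,q\in G$:*

*(i) $|L(p)-L(q)|\le C(1+|p-q|/h)^{\beta+1}$.*

*(ii) If $|p-q|\le h/100$ and $L(p)\ne L(q)$, then $p,q$ lie on the same $G_i$, and $p$ is within $h/50$ of $c_i^+$ or $c_i^-$.*

### 4.2 The intensity

Let $\delta(x)=\operatorname{dist}(x,G)\le1/2$ and $\varepsilon=h/600$. For each power of two $r\in[\varepsilon,1]$, let $\chi_r$ be the indicator of $\{3r/8\le\delta\le9r/8\}$, mollified at radius $r/8$. Fix a smooth $\phi$ with $0\le\phi\le1$, equal to 1 on $B(0,1/20)$ and supported in $B(0,1/12)$. The walls and guards are
$$K_0=b\sum_r r^\beta\chi_r,\qquad \phi_i^\pm(x)=bh^\beta\phi\big((x-c_i^\pm)/h\big).$$
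Then $K_0=0$ on $G$, and $K_0\ge b\delta^\beta$ wherever $\delta\ge\varepsilon$. The guards have disjoint supports, and each meets $G$ only in its own branch of its own gate (see Section A.1).

Each wall term and each guard has norm at most $Cb$, and every point lies in at most four of their supports. We can therefore fix $b\le1$, independently of $h$, so that $K_0$ plus any collection of guards has norm at most $1/2$.

**Lemma 2 (no shortcuts).** *For every $F\subset\{1,\dots,N\}$ and every path $y$,*
$$\int_y\Big(K_0+\sum_{i\in F}(\phi_i^++\phi_i^-)\Big)\ge c\,(\#F)\,h^{\beta+1}.$$

The opponent guards one branch of each gate. For $\xi\in\{+,-\}^N$ and $0<\eta\le1/2$, set
$$K_\xi=\eta+K_0+\sum_{i=1}^N\phi_i^{\xi_i}.$$
This is a $C^\infty$ member of $\mathcal K^\beta$ with minimum $\eta$.

**Theorem 3.** *Let $T$ be large, $h=T^{-1/(\beta+1)}$, and $0<\eta\le ch^\beta$ with $c$ sufficiently small. Then $u[K_\xi]\le C\eta Nh$ for all $\xi$, and every policy satisfies*
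$$\max_\xi R_T(\pi,K_\xi)\ge cN.$$

Together with (1), this gives all the lower bounds in Theorem 2. For part (d), take $\eta$ small enough that $u[K_\xi]\le1/T$.

## 5 A MODEL-BASED METHOD WITH POLYNOMIAL CELLS

Alg-PC of Qi et al. records the captures and the time spent in each square cell. We use the same two statistics on a richer family of cells.

Let $\mathcal P$ consist of the polynomials of degree at most $m$ with coefficients in $T^{-2}\mathbb Z\cap[-T,T]$. Let $\mathcal D$ consist of the powers of two in $[T^{-2},2]$. A *cell* is a set
$$S=Q\cap\{P_1\le a_1\}\cap\{P_2>a_2\},$$
where $P_1,P_2\in\mathcal P$, $a_1,a_2\in\mathcal D$, and $Q$ is a closed dyadic subcube of $[0,1]^d$ with side at least $T^{-2/\beta}$. There are at most $T^C$ cells.

Let $\nu_t(S)$ be the time actually spent in $S$ during episode $t$, and let $\mu_t=\sum_{s<t}\nu_s$. Let $n_t(S)$ count the captures in $S$ before episode $t$. Set $\Lambda=C\log T$ with $C$ sufficiently large. The confidence set $\mathcal C_t$ consists of those $K'\in\mathcal K^\beta$ for which
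$$\Big|n_t(S)-\int_SK'\,d\mu_t\Big|\le\lambda\int_SK'\,d\mu_t+\frac\Lambda\lambda\tag{2}$$
for every cell $S$ and every $\lambda\in\mathcal D$ with $\lambda\le1/2$.

> **Alg-S: optimistic planning with semialgebraic cells**
>
> **Input:** $T,\beta,\eta$. For $t=1,\dots,T$:
>
> 1. Choose $K_t\in\mathcal C_t$ minimizing $u[K_t+\eta]$, or $K_t=0$ if $\mathcal C_t$ is empty.
> 2. Follow a path $y_t$ that is optimal for $K_t+\eta$.
> 3. Update the capture counts and occupation times.

Both minimizers exist by the Arzelà–Ascoli theorem, and we fix a measurable selection. Define
$$\Phi(\kappa)=\big(\kappa^{-d/\beta}\big)^{1-\gamma}\big(T\kappa^{(\beta+1-d)/\beta}\big)^\gamma.$$

**Theorem 4.** *For large $T$, $1/T\le\eta\le1/2$, and $K\in\mathcal K^\beta$, the regret of Alg-S is at most*
$$T\omega(\eta)+C\eta^{-d/\beta}\log^2T+\min\Big\{Tu[K+\eta],\ C\big(\Phi(\eta)+T^\gamma\big)\log^3T\Big\}.$$

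If $\beta=d-1$, choose $\eta=T^{-\beta/(2d)}$. The first term is $O(T/\log^dT)$ by Theorem 1, and the others are $O(T^{(1+\gamma)/2}\log^3T)$. This proves the upper bound in Theorem 2(b).

If $\beta>d-1$, choose $\eta=T^{-\beta/(\beta+1)}$. Then $T\omega(\eta)$, $\eta^{-d/\beta}$, and $\Phi(\eta)$ all have order $T^{d/(\beta+1)}$. The second entry of the minimum gives part (c), and the first gives part (d). The upper bound in part (a) is trivial.

**Remark on a fixed floor.** If $K\ge\underline K>0$, then Alg-S with $\eta=1/T$ has regret $O(T^\gamma\log^3T)$ for every $\beta>0$, with a constant depending on $\underline K$ (Section C). The threshold is therefore caused by the regions of weak surveillance.

## 6 CONCLUSIONS

Without a floor on the intensity, uniform no-regret evasion is possible exactly when $\beta\ge d-1$, and learning at the threshold is logarithmically slow. The lower bounds apply to Alg-PC and Alg-GP of Qi et al. with any grid, kernel, or tuning. They are worst-case statements and do not exclude fast convergence for a fixed positive $K$.

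Two questions remain. We have not determined the exponent for the full class when $\beta^2>(d-1)(\beta+d)$, which in the plane means $\beta>2$. We also make no claim that Alg-S is computationally efficient. It would be useful to attain its rates with one Eikonal solve per episode.

# Supplementary Materials

## A PROOF OF THE LOWER BOUNDS

### A.1 Geometry of the maze

To define the Peano order, write $i$ with ternary digits $w_1\dots w_{nd}$. Deal these digits cyclically to the $d$ coordinates, most significant first. Replace $w_j$ by $2-w_j$ when the earlier digits dealt to *other* coordinates have an odd sum. The result is $z_i$.

The digits can be recovered successively, so prefixes of length $(n-k)d$ correspond bijectively to blocks of side $3^k$. Incrementing $i$ raises one digit and turns all later digits from 2 to 0. The coordinate receiving the raised digit changes by $\pm1$. In every other coordinate, the change of parity cancels the change of digits.

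**Proof of Lemma 1.** Let $i\ne j$, and choose $k\ge1$ with $g_{k-1}\le|p_i-p_j|<g_k$. Vertices in different blocks of side $3^k$ are at least $g_k$ apart. So either $k\ge n$ or $z_i,z_j$ share such a block, and
$$|i-j|<3^{kd}\le3^d(|p_i-p_j|/h)^{\beta+1}.\tag{3}$$

Edges are product sets. Minimizing in each coordinate shows that the distance between two edges is attained at their vertices. Since $G_i$ lies within $h/10$ of $e_i$, (3) proves (i) for points on the modified edges and the ray. The set $\{|x-x_0|\ge r_*\}$ is at distance at least $r_*/4$ from every $G_i$, so the remaining case follows from $N\le h^{-(\beta+1)}$.

For (ii), nonconsecutive edges are at least $h$ apart. Consecutive edges either continue straight or meet at a right angle. Hence the half of either edge away from their common vertex is at least $h/2$ from the other edge. It follows that differently labeled points not on the same $G_i$ are at least $h/2-h/5$ apart. If $p,q$ lie on the same $G_i$, then $p$ is within $h/100$ of its bisecting hyperplane, and thus within $\sqrt2h/100$ of $c_i^+$ or $c_i^-$. ∎

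These distances also justify the claims about the guards, whose radius is $h/12$. Distinct centers $c_i^\pm$ are at least $h/5$ apart, and each is at least $h/10$ from the part of $G$ outside its own branch.

**Proof of Lemma 2.** Let $L_F(p)=\#\{i\in F:i\le L(p)\}$. Starting from $x_0$, let $x_{k+1}$ be the first point of $y$ after $x_k$ whose distance from $x_k$ is
$$s_k=\max\{\delta(x_k)/2,\varepsilon\}.$$
The path has finite length, so this process stops. Let $q_k$ be a point of $G$ nearest to $x_k$. Then $L_F(q_0)=0$.

At the last index, the endpoint of $y$ is at distance less than $s_k$ from $x_k$. This endpoint lies in $G$, so $\delta(x_k)<s_k=\varepsilon$. Lemma 1(ii) gives $L(q_k)=N$, and therefore $L_F(q_k)=\#F$.

It now suffices to show that each step costs at least $ch^{\beta+1}|L_F(q_{k+1})-L_F(q_k)|$. Note that
$$|q_{k+1}-q_k|\le2\delta(x_k)+2s_k\le6s_k.$$

If $\delta(x_k)\ge2\varepsilon$, then $\delta\ge s_k\ge\varepsilon$ throughout the step. Its cost is at least $bs_k^{\beta+1}$. By Lemma 1(i), $L_F$ changes by at most $C(s_k/h)^{\beta+1}$.

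Otherwise $s_k=\varepsilon$ and $|q_{k+1}-q_k|\le h/100$. If $L_F$ changes, Lemma 1(ii) shows that it changes by one and that $q_k$ is within $h/50$ of some $c_i^\pm$ with $i\in F$. The entire step is then within $h/50+3\varepsilon<h/20$ of that center. Its cost is at least $bh^\beta\varepsilon$. ∎

### A.2 Proof of Theorem 3

An edge of length $g_k$ joins different blocks of side $3^k$, so there are fewer than $3^{(n-k)d}$ such edges. The route through the unguarded branches therefore has length at most
$$1+\sqrt2\sum_k3^{(n-k)d}g_k\le CNh.$$
Since $K_\xi=\eta$ along this route, $u[K_\xi]\le C\eta Nh$.

Now draw $\xi$ uniformly, and let $V$ be the expected total number of captures. We show that $V\ge cN$.

Consider any moment, possibly within an episode. Let $A_i^\pm$ be the integral of $\phi_i^\pm$ over everything traversed so far. Up to a factor independent of $\xi$, the likelihood of the observations is
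$$\prod_{\text{capture sites }x}K_\xi(x)\ \prod_i\exp\big(-A_i^{\xi_i}\big).$$
Each factor depends on at most one sign. The signs are thus independent under the posterior.

Call gate $i$ *fresh* if $A_i^++A_i^-<1$ and no capture has occurred in the support of either of its guards. For a fresh gate, each sign has posterior probability at least $1/(1+e)>1/4$.

*Few captures leave many gates fresh.* The expected number of captures equals the expected integral of $K_\xi$ over the traversed paths. Conditioning the integrand on the observations available at each moment gives
$$V\ge\frac14\,\mathbb E\sum_i\big(\text{amount of }A_i^++A_i^-\text{ accumulated while }i\text{ is fresh}\big).$$
In expectation, at most $4V$ gates therefore lose freshness by accumulation, and at most $V$ lose it by a capture. If $V>N/20$, we are done. Otherwise, by Markov's inequality, with probability at least $1/2$ there are at least $N/2$ fresh gates throughout all $T$ episodes.

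*Many fresh gates force captures.* Suppose that the set $F$ of fresh gates has size at least $N/2$ at the start of an episode. For the selected path $y$, put $a_i=\int_y(\phi_i^++\phi_i^-)$. One of the two signs contributes at least $a_i/2$. For $i\in F$, the posterior therefore satisfies
$$\mathbb E\,e^{-\int_y\phi_i^{\xi_i}}\le1-\tfrac14(1-e^{-a_i/2})\le e^{-\min(a_i,1)/12}.$$
By independence, the conditional probability of escape is at most
$$\exp\Big(-\tfrac1{12}\min\Big\{1,\ \int_yK_0+\sum_{i\in F}a_i\Big\}\Big).$$
Since $Nh^{\beta+1}=N/T\le1$, Lemma 2 shows that the conditional probability of capture is at least $cN/T$. Summing over episodes gives $V\ge cN$.

Finally, $TW_*\le CN\eta/h^\beta$ for every $\xi$. This is at most $V/2$ when $\eta/h^\beta$ is sufficiently small. The regret averaged over $\xi$ is then at least $V/2$. ∎

## B PROOF OF THEOREM 1

For the lower bounds, build the maze with $h=\eta^{1/\beta}$. Then $u[K_0]=0$ and $\sum_i(\phi_i^++\phi_i^-)\le\eta$. Lemma 2 gives $u[K_0+\eta]\ge cNh^{\beta+1}$, and (1) yields all three rates.

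For the upper bounds, fix $K\in\mathcal K^\beta$ and $\eta\le1/2$. A straight path gives $u[K+\eta]\le1$, which settles the case $\beta<d-1$.

Let $v(x)$ be the minimal integral of $K+\eta$ from $x\in\Omega$ to $\partial\Omega$, extended by zero outside $\Omega$. The change of $v$ along any curve is at most the integral of $K+\eta$ along it. In particular, $v$ is Lipschitz and $|\nabla v|\le K+\eta$ almost everywhere.

### B.1 Above the threshold

We use the following fact (Yomdin and Comte, 2004, Chapter 4). If $P$ is a polynomial of degree at most $m$ and $Q$ is a closed cube of side $\ell$, then $Q\cap\{P\le0\}$ has at most $C(d,m)$ connected components. Moreover, any two points of one component are joined within it by a curve of length at most $C(d,m)\ell$. For $\beta\le2$ this is immediate, since the set is convex.

**Lemma 3.** *Let $\beta>0$, $\eta\le\kappa\le2$, and $\ell=\kappa^{1/\beta}$. Every cube $Q$ of side $\ell$ satisfies*
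$$|v(Q\cap\{K\le\kappa\})|\le C\ell^{\beta+1}.\tag{4}$$
*If $y$ is optimal for $K+\eta$, then*
$$\int_{y\cap\{K\le\kappa\}}(K+\eta)\le C\kappa^{(\beta+1-d)/\beta}.\tag{5}$$

*Proof.* A Taylor polynomial $P$ satisfies $|K-P|\le C_1\kappa$ on $Q$. The set $Q\cap\{P\le(1+C_1)\kappa\}$ contains $Q\cap\{K\le\kappa\}$, and $K+\eta\le C\kappa$ on it. On each of its components, $v$ varies by at most $C\kappa\ell$. This proves (4).

Along an optimal path, $v$ decreases at rate exactly $K+\eta$. The integral in (5) therefore equals $|v(y\cap\{K\le\kappa\})|$. Cover $\Omega$ by $C\ell^{-d}$ cubes and apply (4). ∎

Apply (5) on $\{K\le\eta\}$ and on the layers $\{2^{j-1}\eta<K\le2^j\eta\}$. The optimal path has length at most $C\sum_{j\ge0}(2^j\eta)^{(1-d)/\beta}\le C\eta^{(1-d)/\beta}$. Hence
$$u[K+2\eta]-u[K+\eta]\le C\eta^{(\beta+1-d)/\beta}.$$
Since paths have finite length, $u[K+\eta]\to u[K]$ as $\eta\to0$. For $\beta>d-1$, summing the last inequality over $\eta/2,\eta/4,\dots$ proves the claimed bound.

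### B.2 At the threshold

When $\beta=d-1$, summing (4) gives only a constant. To improve on this, we show that each scale requires some additional volume to separate different values of $v$.

**Lemma 4.** *Let $Z\subset[0,1]^d$ be nonempty and closed, and let $0<r\le1/8$. If $f:\mathbb R^d\to\mathbb R$ is locally Lipschitz and $|\nabla f(x)|\le(\operatorname{dist}(x,Z)+r)^{d-1}$ almost everywhere, then*
$$|f(Z)|\le C\log^{-d}(1/r).$$

*Proof.* Put $\theta=1-1/d$ and $\rho=(\operatorname{dist}(\cdot,Z)+r)^d$. Then $|\nabla f|\le\rho^\theta$ and $|\nabla\rho|\le d\rho^\theta$. For each dyadic interval $I\subset\mathbb R$ with $|I|\le1$, define
$$\psi_I=\rho+\operatorname{dist}(f,I),\qquad \sigma(I)=\int_{\{\psi_I<|I|\}}\Big(\frac{\rho}{|I|}\Big)^\theta dx,\qquad D(I)=\frac1{|I|}\sum_{J\subseteq I}\sigma(J),$$
where $J$ ranges over dyadic intervals.

A point $x$ contributes only to intervals longer than $\rho(x)$, and to at most three of each length. Its total weight over all intervals is thus at most $3/(1-2^{-\theta})$. All contributing points lie in $[-1,2]^d$, so
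$$\sum_{|I|=1}D(I)\le C.\tag{6}$$
If $J\subsetneq I$, then $\psi_J<|J|$ implies $\psi_I<|I|/2$. The same bound on weights gives
$$\sum_{J\subsetneq I}\sigma(J)\le C\,|\{\psi_I<|I|/2\}|.\tag{7}$$

Apply the Sobolev inequality $\|w\|_{1/\theta}\le\|\nabla w\|_1$ to the compactly supported Lipschitz function $w=(1-\psi_I/|I|)_+$. This yields
$$\tfrac12|\{\psi_I<|I|/2\}|^\theta\le(d+1)|I|^{\theta-1}\sigma(I).\tag{8}$$
Let $\bar D=|I|^{-1}\sum_{J\subsetneq I}\sigma(J)$, which is the average of $D$ over the two halves of $I$. By (7) and (8), $\sigma(I)/|I|\ge c\bar D^\theta$. Therefore
$$D(I)\ge\Psi(\bar D),\qquad\text{where }\Psi(s)=s+cs^\theta.$$
The function $\Psi$ is increasing and concave. Induction and Jensen's inequality give, for $|I|=1$ and every $k$,
$$D(I)\ge2^{-k}\sum_{J\subset I,\ |J|=2^{-k}}\Psi^{\circ k}(D(J)).\tag{9}$$

Choose $k$ with $2(2r)^d\le2^{-k}<4(2r)^d$, so that $k\asymp\log(1/r)$. Suppose that an interval $J$ of length $2^{-k}$ contains $f(z)$ for some $z\in Z$. On the open ball $B(z,r)$ we have $r^d\le\rho<(2r)^d$ and $|f-f(z)|\le(2r)^d$. Thus $\psi_J<|J|$ on this ball, and $D(J)\ge c_0$ for a constant $c_0>0$.

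For $s\ge c_0$, the increment
$$\Psi(s)^{1/d}-s^{1/d}=s^{1/d}\big[(1+cs^{-1/d})^{1/d}-1\big]$$
is bounded below by a positive constant. Hence $\Psi^{\circ k}(D(J))\ge ck^d$ whenever $J$ meets $f(Z)$. Combining (6) and (9) gives $ck^d|f(Z)|\le C$. ∎

Now let $\beta=d-1$ and let $\eta$ be small. Put $\kappa=\sqrt\eta$, $\ell=\kappa^{1/\beta}$, and $t_j=\ell^{3^{-j}}$ for $0\le j\le m$. Then $\eta\le\kappa\le t_0\le\dots\le t_m<1$. Define
$$Z=\{x\in\Omega:|\partial^\alpha K(x)|\le t_{|\alpha|}\text{ for all }|\alpha|\le m\},\qquad r=t_m^{1/\beta}.$$
If $Z$ is nonempty, Taylor expansion at its nearest point gives $K+\eta\le C(\operatorname{dist}(\cdot,Z)+r)^{d-1}$. Lemma 4, applied to $v/C$, shows that $|v(Z)|\le C\log^{-d}(1/\eta)$.

Next consider $x\in\Omega\setminus Z$ with $K(x)\le\kappa$; there are no such points when $d=2$. Take a derivative of lowest order that violates the definition of $Z$. This gives a derivative $g$ of $K$ of some order $j<m$ and a coordinate $i$ with
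$$|g(x)|\le t_j,\qquad|\partial_ig(x)|>t_{j+1}.$$
Both $g$ and $\partial_ig$ are $C$-Lipschitz. Fix a grid of cubes of side $\ell$. For small $\eta$, any grid cube containing $x$ lies in
$$Y=\{|g|\le Ct_j,\ |\partial_ig|\ge t_{j+1}/2\}\cap[-1,2]^d.$$

Split each line in direction $i$ into intervals of length $ct_{j+1}$. On an interval meeting $Y$, the function $g$ is monotone with $|\partial_ig|\ge t_{j+1}/4$, so $Y$ occupies length at most $Ct_j/t_{j+1}$ there. By Fubini's theorem,
$$|Y|\le Ct_j/t_{j+1}^2=Ct_{j+1}\le Ct_m.$$
There are boundedly many choices of $g$ and $i$. By (4), each of these cubes contributes at most $C\ell^d$, a constant times its volume, to $|v(\Omega\cap\{K\le\kappa\})|$. Altogether,
$$|v(\Omega\cap\{K\le\kappa\})|\le C\log^{-d}(1/\eta)+Ct_m\le C\log^{-d}(1/\eta).$$

Along any path $y$, the values of $v$ cover $[0,v(x_0)]$. Consequently,
$$u[K+\eta]\le|v(\Omega\cap\{K\le\kappa\})|+\int_{y\cap\{K>\kappa\}}(K+\eta)\le C\log^{-d}(1/\eta)+(1+\sqrt\eta)\int_yK.$$
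Taking the infimum over $y$ and using $u[K]\le1$ completes the proof of Theorem 1. ∎

## C PROOF OF THE UPPER BOUND FOR Alg-S

For every cell $S$ and $|\lambda|\le1$, the process
$$\exp\Big(\lambda n_t(S)-(e^\lambda-1)\int_SK\,d\mu_t\Big)$$
is a martingale, being the likelihood ratio of the intensity $Ke^{\lambda\mathbf 1_S}$ against $K$. Since $e^\lambda-1-\lambda\le\lambda^2$, Ville's inequality shows that each condition (2) holds for $K$ at all times with probability at least $1-2e^{-\Lambda}$. Also, $\int K\,d\nu_t$ is stochastically dominated by a unit exponential variable. By a union bound, the event
$$\mathcal E=\Big\{K\in\mathcal C_t\text{ and }\int K\,d\nu_t\le\Lambda\text{ for all }t\le T\Big\}$$
has probability at least $1-T^{-2}$.

The next lemma is a version for measures of the eluder argument of Russo and Van Roy (2013). Its determinant step follows Awerbuch and Kleinberg (2008). Let $M$ be the number of monomials of degree at most $m$.

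**Lemma 5.** *Let $0<a\le1$ and $B>0$. Let $D_1,\dots,D_T$ be polynomials of degree at most $m$ with coefficients bounded by a constant $C_2\ge1$. Let $\nu'_t$ be measures on $[0,1]^d$ of mass at most $B$, concentrated on $\{|D_t|>2Ma\}$. If $\sum_{s<t}\nu'_s(\{|D_t|>a\})\le B$ for every $t$, then their total mass is at most $CB\log(2/a)$.*

*Proof.* Independently for each $t$, draw a point $x_t$ from the subprobability measure $\nu'_t/(2B)$, drawing nothing with the remaining probability. Call $t$ a *record* if $x_t$ is drawn and $|D_t|\le a$ at all previously drawn points. By a union bound, the second condition has probability at least $1/2$. The expected number of records is therefore at least the total mass divided by $4B$.

We now bound the number of records deterministically. Keep a list of vectors in $\mathbb R^M$, starting with the standard basis multiplied by $a/C_2$. At each record, append the vector of monomials evaluated at $x_t$.

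Before appending it, expand this vector in a basis from the list whose absolute determinant is largest. Viewed as a linear functional, $D_t$ has absolute value at most $a$ on the list and more than $2Ma$ on the new vector. Some expansion coefficient thus exceeds 2 in absolute value, and exchanging that basis vector more than doubles the determinant. The largest determinant starts at $(a/C_2)^M$ and never exceeds $M^{M/2}$. There are therefore at most $C\log(2/a)$ records. ∎

**Lemma 6.** *On $\mathcal E$, for powers of two with $\eta/2\le\tau\le\kappa\le1$,*
$$\sum_{t\le T}\nu_t(\{K\le\kappa,\ K-K_t>\tau\})\le C\kappa\,\tau^{-2-d/\beta}\log^2T.$$

*Proof.* Let $a$ be the power of two in $(\tau/(8M),\tau/(4M)]$. Cover $[0,1]^d$ by $C\tau^{-d/\beta}$ dyadic cubes whose side is a sufficiently small multiple of $a^{1/\beta}$. For large $T$, these cubes are allowed in the definition of a cell.

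Fix one such cube $Q$. Rounding Taylor polynomials gives $P,P_t\in\mathcal P$, with coefficients bounded by a constant, that approximate $K,K_t$ within $a/4$ on $Q$. Put $D_t=P-P_t$ and $U=Q\cap\{P\le2\kappa\}$. Then $U$ contains $Q\cap\{K\le\kappa\}$, and $K\le3\kappa$ on $U$.

Each of the two sets $S=U\cap\{\pm D_t>a\}$ is a cell, on which $\pm(K-K_t)\ge a/2$. Write $A=\int_SK\,d\mu_t$ and $A'=\int_SK_t\,d\mu_t$. Both $K$ and $K_t$ satisfy (2), so $|A-A'|\le\lambda(A+A')+2\Lambda/\lambda$. As $\lambda\le1/2$, this implies
$$\frac a2\,\mu_t(S)\le|A-A'|\le4\lambda A+\frac{4\Lambda}\lambda\le12\lambda\kappa\,\mu_t(S)+\frac{4\Lambda}\lambda.$$
Taking $\lambda=a/(64\kappa)$ and adding the bounds for the two cells gives
$$\mu_t(U\cap\{|D_t|>a\})\le B:=2048\,\Lambda\kappa/a^2.$$

Let $\nu'_t$ be the restriction of $\nu_t$ to $Q\cap\{K\le\kappa,\ K-K_t>\tau\}$. This set lies in $U$, and $D_t>\tau-a/2>2Ma$ on it. Also $K>\tau$ there, so $\nu'_t$ has mass at most $\Lambda/\tau\le B$. Apply Lemma 5 and sum over $Q$. ∎

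**Proof of Theorem 4.** Put $K'=K_t+\eta$, and let $l$ be the length of $y_t$. With all integrals taken along $y_t$,
$$e^{-\int_0^lK'}-e^{-\int_0^lK}=\int_0^l(K-K')(y_t(s))\,e^{-\int_0^sK-\int_s^lK'}\,ds.$$
The factor $e^{-\int_0^sK}$ is the probability of reaching time $s$. The right side is thus at most the conditional expectation of $\int(K-K')_+\,d\nu_t$.

When $K\in\mathcal C_t$, the choice of $K_t$ gives $\int_{y_t}K'\le u[K+\eta]$. Every $y_t$ has length at most $1/\eta\le T$, so the complement of $\mathcal E$ contributes at most 2 in total. Hence
$$R_T(\text{Alg-S},K)\le T\big(u[K+\eta]-u[K]\big)+2+\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\int(K-K_t-\eta)_+\,d\nu_t\Big].\tag{10}$$

Work on $\mathcal E$. Cover the region $\{K-K_t>\eta\}$ by the pieces
$$\{\kappa/2<K\le\kappa,\quad \tau<K-K_t\le2\tau\},$$
where $\kappa,\tau$ are powers of two with $\eta/2<\tau<\kappa\le1$. In particular $\kappa>\eta$. By Lemma 6, the pair $(\kappa,\tau)$ contributes at most
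$$C\kappa\,\tau^{-1-d/\beta}\log^2T\tag{11}$$
to the sum in (10). The pairs with $\tau\ge\kappa/8$ contribute at most $C\eta^{-d/\beta}\log^2T$ altogether.

On the remaining pieces, $K-K_t<\kappa/4<K_t\le\kappa$. Their combined contribution is therefore at most
$$\sum_t\int_{y_t}K_t\le Tu[K+\eta].$$
This is the first entry of the minimum.

For the second entry, apply (5) to $K_t$. The path $y_t$ spends time at most $C\kappa^{(1-d)/\beta}$ in such a piece, so the pair contributes at most
$$CT\tau\,\kappa^{(1-d)/\beta}.\tag{12}$$
Take the geometric mean of (11) and (12) with weights $1-\gamma$ and $\gamma$. The powers of $\tau$ cancel, and $2(1-\gamma)<1$, leaving at most $C\Phi(\kappa)\log T$. Since $\Phi$ is a power function, $\Phi(\kappa)\le\Phi(\eta)+\Phi(1)$, where $\Phi(1)=T^\gamma$. Summing over $O(\log^2T)$ pairs proves the theorem. ∎

For the remark in Section 5, suppose that $K\ge\underline K>0$ and $\eta=1/T$. The first term of (10) is then at most $1/\underline K$, and only pairs with $\kappa\ge\underline K$ occur. The same estimates give regret $O(T^\gamma\log^3T)$.
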